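\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\begin{center}
{\Large\textbf{How Much Prior Information Does Pure Differential Privacy Require? An Asymptotically Sharp Budget for Poisson-Distributed Data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{Summary.}
Prior predictive truncation was proposed as a way to use public estimates of event rates so that one particular synthesizer need not resort to $(\eps,\delta)$-differential privacy. We determine what such estimates can do for all synthesizers. Consider $I$ independent Poisson counts whose unknown means lie in public intervals, with privacy defined by adding or removing one event. We introduce an explicit index, $m(\Delta)$, of how many strata leave two admissible means in ratio $e^\Delta$ hard to distinguish. When $m(\Delta)$ and $I\delta$ are small, every $(\eps,\delta)$-private mechanism with discrete output agrees, with high probability on such data, with a mechanism satisfying pure $(2\eps+\Delta)$-differential privacy on all tables. When $m(\Delta)$ exceeds a sufficiently large multiple of $\log(2I)\log(2/\delta)$, some mechanism needs nearly this whole budget. For large tables with a common interval, the two results give the exact limiting budget. If expected counts are small compared with $\log I$, knowing the rates to within a factor $c$ costs $2\log c$. If they are large compared with $\log I$, no estimate of the rates is needed. These are existence results, and we do not provide an efficient algorithm.

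\section{Introduction}
Systems such as CDC WONDER publish death counts for many thousands of strata defined by county, age, race, sex, and cause. Two features set these tables apart from the arbitrary databases of privacy theory. The counts are customarily modeled as Poisson, and their means can be roughly predicted from public population figures and national rates. An agency that wants the protection of differential privacy (Dwork et al., 2006) will want to know how much these two features are worth.

The question first arose for conjugate synthesizers. Machanavajjhala et al.\ (2008) found that their multinomial-Dirichlet mechanism needed an overwhelming prior to satisfy pure differential privacy, and so they allowed the guarantee to fail with a small probability $\delta$. The Poisson-gamma mechanism of Quick (2021a) has the same difficulty. Quick (2021b) proposed keeping $\delta=0$ and instead truncating each count to a range that is plausible when its mean is within a factor $c$ of a public estimate. That analysis is tied to one synthesizer, and it identifies the dependence on the quality of the public estimates as its main caveat.

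General methods for removing $\delta$ do not exploit this kind of information. Mixing with a uniform output (Huang and Canonne, 2022) or perturbing the output (Lin et al., 2025) requires $\delta$ to be exponentially small in the dimension of the release. The extension theorem of Borgs et al.\ (2018) starts from a mechanism that is already purely private between all pairs in a set of typical inputs. Fitzsimons (2026) and Zou (2026) obtain pure guarantees for query release by using the structure of specific algorithms. For independent records, Rogers et al.\ (2016) show that approximate privacy shares the max-information bounds of pure privacy, but this does not produce a purely private mechanism.

Here we ask for the smallest pure budget with which \emph{every} $(\eps,\delta)$-private mechanism can be reproduced on the same Poisson table, when all that is known about each mean is an interval containing it. Up to a window that vanishes in the large-table limits we consider, the answer is $2\eps+\Delta$. Roughly, $\Delta$ is the uncertainty in a stratum's log-rate that remains after both its interval and its count have been seen, at an error level of about $1/I$. Both terms are necessary, including the factor of two. Section~\ref{sec:methods} states the results and their conditions, Section~\ref{sec:analysis} evaluates them for a sparse and a dense table, and Section~\ref{sec:disc} discusses their limitations. Complete proofs are in Appendix~\ref{app}.

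\section{Methods}\label{sec:methods}
\subsection{Notation and definitions}
Let $\by=(y_1,\ldots,y_I)^T$ be a table of non-negative integers, and let $p_\theta(k)=e^{-\theta}\theta^k/k!$. A mechanism $A$ assigns to each table a distribution $A(\cdot\mid\by)$ on a countable set of outputs, such as the set of synthetic tables. It is $(\eps,\delta)$-private if
\begin{equation}\label{eq:dp}
\sum_z\bigl(A(z\mid\by)-e^\eps A(z\mid\bx)\bigr)_+\le\delta\quad\text{whenever }\|\bx-\by\|_1=1.
\end{equation}
It is \emph{purely} $\eps$-private if this holds with $\delta=0$. These definitions involve no model for the data.

The model is used only to assess utility. We take the $y_i\sim\Pois(\theta_i)$ to be independent, with unknown means $\bt$ in the public set
\[
\Theta=\{\bt\in(0,\infty)^I: l_i\le\theta_i\le u_i\text{ for all }i\}.
\]
We assume $\Theta$ is non-empty and allow $l_i=0$ and $u_i=\infty$. The bounds of Quick (2021b) correspond to $l_i=n_i\lambda_{i0}/c$ and $u_i=c\,n_i\lambda_{i0}$, where $n_i$ is a population size and $\lambda_{i0}$ is a public rate. Two mechanisms are compared by their expected total variation distance,
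\[
\err_{\bt}(A,B)=E_{\bt}\sum_z\bigl(A(z\mid\by)-B(z\mid\by)\bigr)_+.
\]
If $\err_{\bt}(A,B)\le\eta$, then $A$ and $B$ can be coupled so that, run on the same table, they give identical releases with probability at least $1-\eta$. Any probability statement about how well $A$ preserves a rate or a disparity then holds for $B$, up to an additive $\eta$.

Our object of study is the \emph{required budget}, $\eps^*=\eps^*(\Theta,\eps,\delta,\eta)$. This is the infimum of those $\kappa$ for which every $(\eps,\delta)$-private $A$ has a purely $\kappa$-private $B$ with $\sup_{\bt\in\Theta}\err_{\bt}(A,B)\le\eta$.

\subsection{Measuring the quality of the prior information}
For $\Delta>0$, define
\begin{equation}\label{eq:m}
\omega(\theta,\Delta)=\sum_{k\ge1}\min\{p_\theta(k),p_{e^\Delta\theta}(k)\},\qquad
\omega_i(\Delta)=\sup_{l_i<\theta<e^{-\Delta}u_i}\omega(\theta,\Delta),
\end{equation}
where an empty supremum is zero, and let
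\[
m(\Delta)=\sum_{i=1}^I\omega_i(\Delta).
\]
Thus $\omega_i(\Delta)$ is the largest overlap, on positive counts, between two admissible distributions for stratum $i$ whose means are in ratio $e^\Delta$. A stratum contributes nothing if its interval is narrow, meaning $u_i\le e^\Delta l_i$. It also contributes little if its count is informative. Specifically, Appendix~\ref{app:cor} shows that
\begin{equation}\label{eq:chernoff}
\omega_i(\Delta)\le e^{-l_i\psi(\Delta)},\quad\text{where }\psi(\Delta)=x\log x-x+1\text{ with }x=\frac{e^\Delta-1}{\Delta}.
\end{equation}
The function $\psi$ increases from $0$ to $\infty$, and $\psi(\Delta)\sim\Delta^2/8$ as $\Delta\to0$.

\subsection{From approximate to pure differential privacy}
Our first result applies to any synthesizer and any collection of intervals.

\begin{thm}\label{thm:upper}
Let $\eps,\Delta>0$ and $0\le\delta\le\eps/2$. For every $(\eps,\delta)$-private mechanism $A$, there is a purely $(2\eps+\Delta)$-private mechanism $B$ with the same output set such that, for all $\bt\in\Theta$ simultaneously,
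\begin{equation}\label{eq:upper}
\err_{\bt}(A,B)\le\Bigl(12+\frac{32}{\Delta}\Bigr)m(\Delta)+\Bigl(12+\frac4\eps\Bigr)\delta\sum_{i=1}^I\min(\theta_i,1).
\end{equation}
\end{thm}

\noindent The last sum is at most $I$, and it is also at most the expected number of events. The size of the output set plays no role. If the intervals or the Poisson model are wrong, $B$ may disagree with $A$, but it remains purely private.

The proof uses a form of prior predictive truncation. For each admissible mean, we keep the Poisson distribution between two cutoffs and give it heavier tails outside them. For each output $z$, we then adjust the joint probability of $(\by,z)$, one stratum at a time, until its ratios between adjacent tables lie in windows of log-width $2\eps+\Delta$. Finally, $B$ draws $z$ from the adjusted conditional distribution given $\by$. The key point is that adjusting one stratum never undoes the work done on another. As a result, the errors add over strata and do not accumulate over the exponentially many tables.

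Our second result shows that the same index governs what is impossible.

\begin{thm}\label{thm:lower}
Fix $\eps,\Delta>0$, $\gamma\in(0,\eps)$, and $\eta\in(0,1)$. There is a constant $C=C(\eps,\Delta,\gamma,\eta)$ with the following property. If $\delta\in(0,1)$ and
\begin{equation}\label{eq:lower}
m(\Delta)\ge C\log(2I)\log(2/\delta),
\end{equation}
then there is an $(\eps,\delta)$-private $A$ with finitely many outputs such that every purely $(2\eps+\Delta-\gamma)$-private $B$ has $\sup_{\bt\in\Theta}\err_{\bt}(A,B)>\eta$.

The same holds for $\Delta=0$ if the left side of \eqref{eq:lower} is replaced by $\sum_i p_{\theta_i}(\lceil\theta_i\rceil)$ for some $\bt\in\Theta$.
\end{thm}

\noindent Since $\eta$ may be close to one, a slightly insufficient budget can prevent almost all agreement. The case $\Delta=0$ shows that the factor of two is needed even when the means are known exactly. For a common interval, the two theorems meet.

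\begin{cor}\label{cor}
Fix $\eps>0$, $\eta\in(0,1)$, $c\in[1,\infty]$, $a\in(0,1)$, and $b>1$. Let $I\to\infty$ with $\delta=I^{-b}$, and let every stratum have the interval $[l,c^2l]$, where $I^{-a}\le l\le I$ and $l/\log I\to t\in[0,\infty]$. Then
\begin{equation}\label{eq:limit}
\eps^*\longrightarrow 2\eps+\min\bigl\{2\log c,\ \psi^{-1}(1/t)\bigr\},
\end{equation}
with the conventions $\psi^{-1}(0)=0$ and $\psi^{-1}(\infty)=\infty$.
\end{cor}

\noindent For sparse tables ($t=0$), the whole width of the prior interval is charged to the budget, and no bounded budget suffices if $c=\infty$. For dense tables ($t=\infty$), the limit is $2\eps$ even when nothing is known beyond the lower bound $l$. In between, refining the prior has no effect on the limit until $2\log c$ falls below $\psi^{-1}(1/t)$, which is about $\sqrt{8/t}$ for large $t$.

\section{Illustrative Analysis}\label{sec:analysis}
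The following calculations evaluate \eqref{eq:upper}; no data are analyzed.

\subsection{A sparse table}
The Pennsylvania cancer table studied by Quick (2021b) has $I=47{,}034$ strata. Suppose that every mean is within a factor $c=1.5$ of its public estimate. Then $m(\Delta)=0$ for $\Delta=2\log c\approx0.81$. With $\eps=0.5$ and $\delta=10^{-8}$, the right side of \eqref{eq:upper} is below $0.01$. Every $(0.5,10^{-8})$-private release of this table can therefore be reproduced, with probability at least $0.99$, under a pure budget of about $1.81$.

For instance, consider a vector of $I$ statistics, possibly nonlinear, with Euclidean sensitivity one. Adding Gaussian noise with standard deviation $\sqrt{2\log(1.25/\delta)}/\eps\approx12$ and rounding to a fine grid is $(\eps,\delta)$-private (Dwork and Roth, 2014, Theorem~A.1). The usual pure mechanism for this sensitivity has noise density proportional to $\exp(-\kappa\|\cdot\|_2)$. At $\kappa=1.81$, its standard deviation is $\sqrt{I+1}/\kappa\approx120$ per coordinate. Theorem~\ref{thm:upper} attains the smaller noise level at the same pure budget, outside an event of probability $0.01$.

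\subsection{A dense table}
Now take $I=10{,}000$ strata, about which we know only that each mean is at least $1{,}000$. Since $\psi(0.36)>0.0194$, inequality \eqref{eq:chernoff} makes the first term of \eqref{eq:upper} less than $0.004$ at $\Delta=0.36$. With $\eps=0.5$ and $\delta=10^{-8}$, the second term is $0.002$. A pure budget of $1.36$ therefore suffices, however large the geographic or demographic disparities in the rates may be.

\section{Discussion}\label{sec:disc}
Quick (2021b) suggested that public information about rates could take the place of the relaxation $\delta>0$. Theorem~\ref{thm:upper} shows that it can do so for every synthesizer with discrete output, and Theorem~\ref{thm:lower} shows that the resulting charge is asymptotically the right one. The threshold occurs when the overlap per stratum is about $1/I$, up to logarithmic factors. This is the same order as the tail probability that Quick (2021b) recommends as a rule of thumb. Because \eqref{eq:upper} holds throughout $\Theta$, it can also be averaged over any spatial or hierarchical model for $\bt$ supported on $\Theta$.

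Several limitations should be kept in mind. First, our construction works with all possible tables at once, so it is not a practical algorithm. Second, the mechanism in Theorem~\ref{thm:lower} is designed to be difficult, and a particular synthesizer may need a smaller budget. Third, the theorems leave open the range in which $m(\Delta)$ is not small but falls short of \eqref{eq:lower}. Finally, Quick (2021b) treats the total as public and defines adjacency by moving an event. A move consists of two changes of the kind in \eqref{eq:dp}, so $B$ is private in that sense with twice the budget, and a public total can be imposed by post-processing. We do not claim a sharp constant for that definition.

\appendix
\section{Proofs}\label{app}
For $\Delta>0$, write $\rho=\Delta/(e^\Delta-1)$, and set $\rho=1$ when $\Delta=0$. We repeatedly use
\begin{equation}\label{eq:lr}
\frac{p_{e^\Delta\theta}(k)}{p_\theta(k)}=e^{\Delta(k-\theta/\rho)}\qquad\text{and}\qquad
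\max\Bigl\{\rho,\frac1{\rho e^\Delta}\Bigr\}\le\frac1{1+\Delta/2}.
\end{equation}
The inequality follows from $e^\Delta-1\ge\Delta+\Delta^2/2$ and $(\Delta/2)\coth(\Delta/2)\ge1$.

\subsection{Proof of Theorem~\ref{thm:upper}}
The first lemma adapts the coordinate-by-coordinate repair used in property testing (Goldreich et al., 2000; Jha and Raskhodnikova, 2013; Berman et al., 2014) to ratio constraints. Its proof uses the lattice argument of Topkis (1978) and the observation of Crandall and Tartar (1980) that maps preserving order and mass are $L^1$ contractions. Let $\be_i$ denote the $i$th unit vector.

\begin{lem}\label{lem:repair}
Let $\Omega=\{0,\ldots,T\}^I$ and $0<\underline r_i(k)\le\overline r_i(k)<\infty$. Let $\cC_i$ be the convex cone of functions $g\ge0$ on $\Omega$ such that
\[
\underline r_i(y_i)\,g(\by-\be_i)\le g(\by)\le\overline r_i(y_i)\,g(\by-\be_i)\quad\text{whenever }y_i\ge1.
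\]
Given $f\ge0$ and $g_i\in\cC_i$ for $i=1,\ldots,I$, there is $g\in\bigcap_i\cC_i$ with $\sum g=\sum f$ and $\|g-f\|_1\le2\sum_i\|g_i-f\|_1$.
\end{lem}

\begin{proof}
First take $I=1$. The logarithms of the non-zero members of the cone form the polyhedron
\[
\{v:\log\underline r(k)\le v_k-v_{k-1}\le\log\overline r(k),\ 1\le k\le T\}.
\]
It is closed under coordinatewise minima, coordinatewise maxima, and the addition of constants. For $f\ne0$, the function $\Phi_f(v)=\sum_k(e^{v_k}-f_kv_k)$ is strictly convex and coercive on this polyhedron. Let $v$ be its minimizer, and put $\cR f=e^v$ and $\cR0=0$. Then $\cR$ fixes each member of the cone, and $\cR(af)=a\cR f$ for $a>0$. Differentiating along constant shifts of $v$ gives $\sum\cR f=\sum f$.

Next, $\cR$ preserves order. If $0\ne f\le f'$ have minimizers $v$ and $v'$, then
\[
\Phi_f(v\wedge v')+\Phi_{f'}(v\vee v')-\Phi_f(v)-\Phi_{f'}(v')=\sum_k(f_k-f'_k)(v_k-v'_k)_+\le0,
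\]
so uniqueness forces $v\wedge v'=v$. For arbitrary $f,f'\ge0$, it follows that
\[
\sum(\cR f-\cR f')_+\le\sum\bigl(\cR(f\vee f')-\cR f'\bigr)=\sum(f-f')_+.
\]
Hence $\|\cR f-\cR f'\|_1\le\|f-f'\|_1$.

For general $I$, let $\cR_i$ apply this map, with the bounds for stratum $i$, to every line in direction $i$. Then $\cR_i$ is a mass-preserving $L^1$ contraction that maps into $\cC_i$ and fixes its members. It also maps $\cC_j$ into itself for $j\ne i$. Indeed, membership in $\cC_j$ is a list of inequalities $f|_\ell\le a\,f|_{\ell'}$ between parallel lines $\ell,\ell'$ in direction $i$, with $a$ constant along the lines. These are preserved because $\cR$ is homogeneous and preserves order.

Put $f_0=f$, $f_i=\cR_if_{i-1}$, and $g=f_I$, so that $g\in\bigcap_i\cC_i$. The function $h_i=\cR_{i-1}\cdots\cR_1g_i$ lies in $\cC_i$ and satisfies $\|f_{i-1}-h_i\|_1\le\|f-g_i\|_1$. Therefore
\[
\|f_i-f_{i-1}\|_1\le\|\cR_if_{i-1}-\cR_ih_i\|_1+\|h_i-f_{i-1}\|_1\le2\|f-g_i\|_1.
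\]
Summing over $i$ completes the proof.
\end{proof}

The next two lemmas supply the functions $g_i$. The first treats the Poisson factor and the second treats the mechanism.

\begin{lem}\label{lem:tails}
For each $i$, there is a positive function $s_i$ on $\{1,2,\ldots\}$ with the following property. For every admissible mean $\theta$ of stratum $i$, there is a function $q\ge p_\theta$ such that
\[
s_i(k)\le\frac{k\,q(k)}{q(k-1)}\le e^\Delta s_i(k)\ \text{ for all }k\ge1,\qquad
\sum_{k\ge0}\bigl(q(k)-p_\theta(k)\bigr)\le\Bigl(3+\frac8\Delta\Bigr)\omega_i(\Delta).
\]
\end{lem}

\begin{proof}
Drop the subscript $i$, write $\omega=\omega_i(\Delta)$, and note that $kp_\theta(k)/p_\theta(k-1)=\theta$. If $u\le e^\Delta l$, take $s\equiv l$ and $q=p_\theta$.

Otherwise, let $s(k)$ be the point of $[l,e^{-\Delta}u]$ nearest to $\rho k$. By continuity, $\omega(\theta',\Delta)\le\omega$ for every positive $\theta'$ in this closed interval. Since $s$ is non-decreasing, there are cutoffs $0\le L\le U\le\infty$ such that $\theta>e^\Delta s(k)$ exactly when $1\le k\le L$, and $\theta<s(k)$ exactly when $k>U$. The cutoff $L$ is finite because $\theta\le u$. Set $q=p_\theta$ on $[L,U]$. Extend $q$ by setting $kq(k)/q(k-1)$ equal to $e^\Delta s(k)$ for $k\le L$ and to $s(k)$ for $k>U$. Then $q\ge p_\theta$ and the ratio bounds hold. It remains to bound the two tails of $q$.

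Suppose $U<\infty$. For $k>U$ we have $s(k)>\theta\ge l$, so $s(k)\le\rho k$ and $q(k)\le\rho\,q(k-1)$. Also $\theta<e^{-\Delta}u$ and $U+1>\theta/\rho$, so \eqref{eq:lr} gives $p_\theta(U+1)\le\omega$. If $U\ge1$, then $\theta\ge s(U)\ge\rho U$, and
\[
q(U+1)\le\rho\,p_\theta(U)=\frac{\rho(U+1)}\theta\,p_\theta(U+1)\le2\omega.
\]
If $U=0$, then $s(1)\le\rho<1$, and \eqref{eq:lr} gives $q(1)\le s(1)\le e\,p_{s(1)}(1)\le e\,\omega$. In both cases, the upper tail has mass at most $e\omega/(1-\rho)\le e(1+2/\Delta)\omega$.

Suppose $L\ge1$, and put $\theta'=e^{-\Delta}\theta\in[l,e^{-\Delta}u]$. For $1\le k\le L$ we have $\rho k\le s(k)<\theta'$, so $q(k-1)\le q(k)/(\rho e^\Delta)$. Since $L<\theta'/\rho$, \eqref{eq:lr} gives $p_\theta(L)\le p_{\theta'}(L)$, and hence $p_\theta(L)\le\omega$. The lower tail therefore has mass at most $2\omega/\Delta$. Adding the two bounds proves the lemma.
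\end{proof}

\begin{lem}\label{lem:line}
Let $a_z(k)$ be the output probabilities of an $(\eps,\delta)$-private mechanism for a single count $k\ge0$, with $\delta\le\eps/2$. For each $\theta>0$, there are functions $\tilde a_z\ge0$ such that $\tilde a_z(k)\le e^\eps\tilde a_z(k')$ for $|k-k'|=1$, $\sum_z\tilde a_z(k)\le2$ for all $k$, and
\[
\sum_kp_\theta(k)\sum_z|\tilde a_z(k)-a_z(k)|\le(6+2/\eps)\,\delta\min(\theta,1).
\]
\end{lem}

\begin{proof}
The envelope $\bar a_z(k)=\sup_{k'}e^{-\eps|k-k'|}a_z(k')$ dominates $a_z$ and satisfies the ratio bound. We have
\[
e^{-\eps t}a_z(k+t)-a_z(k)=\sum_{j=1}^te^{-\eps j}\bigl(a_z(k+j)-e^\eps a_z(k+j-1)\bigr),
\]
and likewise to the left of $k$. Taking positive parts and applying \eqref{eq:dp} gives
\[
\sum_z\bigl(\bar a_z(k)-a_z(k)\bigr)\le\frac{2\delta}{e^\eps-1}\le1.
\]
If $\theta\ge e^{-\eps}$, take $\tilde a_z=\bar a_z$; here $2/(e^\eps-1)\le(2+2/\eps)\min(\theta,1)$.

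If $\theta<e^{-\eps}$, let $\hat a_z(0)=a_z(0)$, and let $\hat a_z(k)$ be the point of $[e^{-\eps}\hat a_z(k-1),e^\eps\hat a_z(k-1)]$ nearest to $a_z(k)$. By \eqref{eq:dp}, the errors $d_k=\sum_z|\hat a_z(k)-a_z(k)|$ satisfy $d_k\le2\delta+e^\eps d_{k-1}$. Hence $d_k\le2\delta ke^{\eps(k-1)}$, and
\[
\sum_kp_\theta(k)d_k\le2\delta\theta e^{\theta(e^\eps-1)}\le6\delta\theta.
\]
Take $\tilde a_z=\min(\hat a_z,\bar a_z)$. It satisfies the ratio bound and is no farther from $a_z$ than $\hat a_z$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Denote the right side of \eqref{eq:upper} by $\eta(\bt)$. We first fix a finitely supported prior $\Pi$ on $\Theta$, with prior predictive distribution $w$. On $\Omega=\{0,\ldots,T\}^I$, put $f_z(\by)=w(\by)A(z\mid\by)$, and define the cones by
\[
\underline r_i(k)=e^{-\eps}s_i(k)/k,\qquad\overline r_i(k)=e^{\eps+\Delta}s_i(k)/k.
\]
Fix $i$ and $\bt$. Apply Lemma~\ref{lem:tails} to $\theta_i$, and apply Lemma~\ref{lem:line} to $A$ on each line in direction $i$. The function
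\[
q(y_i)\,\tilde a_z(\by)\prod_{j\ne i}p_{\theta_j}(y_j),
\]
restricted to $\Omega$, lies in $\cC_i$. This cone does not depend on $\bt$, so it also contains the average $g_{z,i}$ of these functions over $\Pi$. Since $|q\tilde a-pa|\le(q-p)\tilde a+p|\tilde a-a|$,
\[
\sum_z\|g_{z,i}-f_z\|_1\le2(3+8/\Delta)\,\omega_i(\Delta)+(6+2/\eps)\,\delta\,E_\Pi\min(\theta_i,1).
\]
Lemma~\ref{lem:repair} now gives $g_z\in\bigcap_i\cC_i$ with $\sum_z\|g_z-f_z\|_1\le E_\Pi\,\eta(\bt)$.

The sum $G=\sum_zg_z$ lies in every cone and has total mass $w(\Omega)>0$, so it is finite and positive on $\Omega$. Define $B(z\mid\by)=g_z(\by)/G(\by)$ on $\Omega$, and extend $B$ to all tables by capping each count at $T$. Across any pair of adjacent tables in $\Omega$, the ratios of $G$ and of each non-zero $g_z$ lie in the same window of log-width $2\eps+\Delta$. Hence $B$ is purely $(2\eps+\Delta)$-private. Moreover, on $\Omega$,
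\[
\frac w2\sum_z|A(z\mid\cdot)-B(z\mid\cdot)|\le\frac12\sum_z|f_z-g_z|+\frac12|G-w|\le\sum_z|f_z-g_z|.
\]
Thus $E_\Pi\,\err_{\bt}(A,B)\le E_\Pi\,\eta(\bt)+1-w(\Omega)$, and $1-w(\Omega)\to0$ as $T\to\infty$.

It remains to remove the dependence on $\Pi$. Adjoin an extra output $*$, and let $\mathcal B$ be the set of purely $(2\eps+\Delta)$-private mechanisms on the enlarged output set. Describe each by its probabilities on the original outputs. Then $\mathcal B$ is defined by non-negativity and the privacy inequalities for the finite sets of original outputs and for their complements. It is therefore convex and compact under pointwise convergence. Each $\err_{\bt}(A,\cdot)$ is convex, and it is continuous by dominated convergence.

For any finite subset of $\Theta$, we have shown that $\min_{B\in\mathcal B}E_\Pi[\err_{\bt}(A,B)-\eta(\bt)]\le0$ for every prior $\Pi$ on that subset. The minimax theorem for continuous convex-concave functions on compact convex sets (Sion, 1958) gives one $B\in\mathcal B$ satisfying \eqref{eq:upper} on the whole subset. By compactness, one $B$ satisfies it on all of $\Theta$. Replacing $*$ by a fixed original output preserves privacy and does not increase the error.
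\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The difficult mechanism has two parts. One decodes the vector of means from a random code, as in Slepian and Wolf (1973), and forces the term $\Delta$. The other samples from a random list whose normalizing constant is nearly one, as in the soft covering argument of Wyner (1975), and forces the term $2\eps$. A stability test in the manner of Dwork and Lei (2009) makes the combination $(\eps,\delta)$-private. The conclusion is an averaged form of the packing argument (Hardt and Talwar, 2010).

Throughout, implied constants depend only on $\eps$, $\Delta$, and $\gamma$. ``With high probability'' means with probability tending to one as $C\to\infty$, uniformly over $I$, $\Theta$, and $\delta$ satisfying the hypothesis.

\paragraph{Step 1: Ambiguous counts.}
Suppose $\Delta>0$. For $\theta>0$ and $k=\lceil\theta/\rho\rceil$, we claim that
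\begin{equation}\label{eq:geom}
\min\{p_\theta(y),p_{e^\Delta\theta}(y)\}\le\frac2\rho\,(1+\Delta/2)^{1-|y-k|}\,p_\theta(k)
\end{equation}
for all $y\ge1$, and also for $y=0$ if $k\ge2$. To the right of $k$, each step multiplies $p_\theta$ by at most $\rho$. If $k\ge2$, then $\theta>\rho(k-1)\ge\rho k/2$, so $p_{e^\Delta\theta}(k-1)\le p_\theta(k-1)\le(2/\rho)p_\theta(k)$. Each further step to the left multiplies $p_{e^\Delta\theta}$ by at most $1/(\rho e^\Delta)$. Together with \eqref{eq:lr}, this proves \eqref{eq:geom}. In particular, $\omega(\theta,\Delta)=O(p_\theta(k))$.

Let $J=\{i:\omega_i(\Delta)>0\}$. For $i\in J$, choose $\theta_i$ attaining at least half the supremum in \eqref{eq:m}. If $\Delta=0$, let $J$ contain all strata and use the given $\bt$. In either case, put $k_i=\lceil\theta_i/\rho\rceil$. Strata outside $J$ receive fixed admissible means and are ignored by $A$. Below, $i$ ranges over $J$.

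Draw independent labels $\sigma_i\in\{0,1\}$ with $P(\sigma_i=1)=\beta$, and then draw $y_i\sim\Pois(e^{\Delta\sigma_i}\theta_i)$. Every label vector $\sigma$ gives means in $\Theta$. Write $\pi(\sigma\mid\by)=\prod_i\pi_i(\sigma_i\mid y_i)$ for the posterior. Call $i$ \emph{active} if $y_i=k_i$, and let $n$ be the expected number of active strata. By \eqref{eq:lr}, the likelihood ratio at $k_i$ lies in $[1,e^\Delta]$. Hence $n\ge\sum_ip_{\theta_i}(k_i)$, and
\begin{equation}\label{eq:nlarge}
\frac{n}{\log(2I)\log(2/\delta)}\to\infty\quad\text{as }C\to\infty.
\end{equation}

\paragraph{Step 2: Constants.}
Let $\gamma_0=\gamma/24$, $\eps_0=\eps-3\gamma_0$, and $\kappa=2\eps+\Delta-\gamma$. Choose $\beta\in(0,1/(1+e^{\eps_0}))$ so small that
\begin{equation}\label{eq:beta}
\frac{e^{-\Delta}(1-\beta+\beta e^\Delta)}{1-\beta}\times\bigl\{(1-\beta)e^{-2\eps_0}+\beta\bigr\}\le e^{-\kappa-\gamma/2}.
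\end{equation}
This is possible because the left side tends to $e^{-\kappa-3\gamma/4}$ as $\beta\to0$.

Let $\nu$ be the distribution of $(v,h)\in\{-1,1\}^2$ with $\nu(h=-v\mid v)=\beta$ and $\nu(h=1)=1/(1+e^{\eps_0})$. Put $b(v)=E_\nu[e^{\eps_0h}\mid v]$, so that $E_\nu b(v)=1$, and let $d=E_\nu[b(v)\log b(v)]$. Finally, set
\[
K=1+e^{\eps+\Delta},\qquad\tau=\frac{\gamma}{16K},\qquad c_0=\beta^2\,\nu(v=-1),\qquad\zeta=\frac{\gamma\tau c_0}{96}.
\]

\paragraph{Step 3: A score for the labels.}
If $k_i=1$ or $\Delta=0$, let $w_i(\sigma_i)$ be the prior probability of $\sigma_i$. Otherwise, let $w_i\equiv1$. Define
\[
w(\sigma)=\prod_iw_i(\sigma_i),\qquad S(\sigma,\by)=\log\frac{\pi(\sigma\mid\by)}{w(\sigma)},\qquad\bar S=E\,S(\sigma,\by).
\]
A unit change in $\by$ changes each score by at most $\Delta$. We claim that $\mathrm{Var}\,S(\sigma,\by)=O(n)$. Since $S$ is a sum of independent terms $S_i$, it suffices to show that $ES_i^2=O(p_{\theta_i}(k_i))$.

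If $\Delta=0$, then $S_i=0$. If $k_i=1$, then $\theta_i\le1$ and $|S_i|\le|\Delta y_i-(e^\Delta-1)\theta_i|$, so $ES_i^2=O(\theta_i)=O(p_{\theta_i}(1))$. In the remaining case, let $x\le x'$ be the two joint probabilities of a label and a given count $y$. That count contributes
\[
x\log^2(1+x'/x)+x'\log^2(1+x/x')\le x\bigl\{1+\log^2(2x'/x)\bigr\}
\]
to $ES_i^2$. Here $\log(x'/x)=O(1+|y-k_i|)$ by \eqref{eq:lr}, and $x$ is bounded by \eqref{eq:geom}. Summing over $y$ proves the claim.

\paragraph{Step 4: The mechanism.}
Let $M=\lceil e^{(d+\zeta)n}\rceil$. The mechanism is specified by a set $\cK$ of label vectors and a list $V=(v^1,\ldots,v^M)$ of vectors in $\{-1,1\}^J$. For $1\le j\le M$ and $h\in\{-1,1\}^J$, define
\begin{align*}
H(h\mid j,\by)&=\prod_i\nu(h_i\mid v_i^j)\prod_{i\text{ active}}\frac{e^{\eps_0h_i}}{b(v_i^j)},&
W_j(\by)&=\prod_{i\text{ active}}b(v_i^j),\\
F(j,h\mid\by)&=\frac{W_j(\by)}M\,H(h\mid j,\by),&
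Z(\by)&=\frac1M\sum_jW_j(\by).
\end{align*}
Then $H(\cdot\mid j,\by)$ and $F(\cdot\mid\by)/Z(\by)$ are probability distributions. A unit change in $\by$ changes $F$ by a factor of at most $e^{\eps_0}$.

Suppose that $|\log Z(\by)|\le\gamma_0$ and that exactly one $\sigma'\in\cK$ has $S(\sigma',\by)\ge\bar S-\zeta n$. In that case, let $D(\by)=\sigma'$; otherwise, let $D(\by)=\bot$. If $D(\by)=\bot$, put $r(\by)=0$. If not, let $r(\by)$ be the supremum of the integers $r\ge0$ such that $D$ is constant within $\ell_1$ distance $r$ of $\by$.

Let $R$ be the least odd integer that is at least $1+2\gamma_0^{-1}\log(1/\delta)$. The mechanism $A_{\cK,V}$ draws $\xi\in\{1,\ldots,R\}$ with probability proportional to $\exp\{-\gamma_0|\xi-(R+1)/2|\}$. If $\xi>r(\by)$, it outputs $\bot$. Otherwise, it draws $(j,h)$ from $F(\cdot\mid\by)/Z(\by)$ and outputs $(D(\by),j,h)$.

This mechanism is $(\eps,\delta)$-private for every $\cK$ and $V$. If two adjacent tables have different values of $D$, or both have $D=\bot$, then both have $r=0$ and give the output $\bot$. Otherwise, their values of $r$ differ by at most one. Each endpoint of the range of $\xi$ has probability at most $\delta$, so the test $\xi\le r(\by)$ satisfies the $(\gamma_0,\delta)$ privacy inequalities. The two distributions $F/Z$ differ by a factor of at most $e^{\eps_0+2\gamma_0}$. Composition gives the parameters $(\eps_0+3\gamma_0,\delta)=(\eps,\delta)$.

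\paragraph{Step 5: A random choice passes the test.}
Independently of $(\sigma,\by)$, draw all entries of $V$ independently from the $v$-marginal of $\nu$. Independently again, form $\cK_0$ by including each label vector $\sigma'$, independently, with probability
\[
\Lambda(\sigma')=\min\{1,\ e^{\bar S-3\zeta n}w(\sigma')\}.
\]
Put $\cK=\cK_0\cup\{\sigma\}$, and write $P$ for the joint distribution. We claim that the event
\[
\mathcal G=\{D(\by)=\sigma\text{ and }r(\by)\ge R\}
\]
holds with high probability. By \eqref{eq:nlarge}, $R\log(2I+1)=o(n)$.

Step~3 and Chebyshev's inequality give $|S(\sigma,\by)-\bar S|\le\zeta n/2$ with high probability. Given $\by$, the expected number of $\sigma'\in\cK_0$ with $S(\sigma',\by)\ge\bar S-2\zeta n$ is at most $\sum_{\sigma'}e^{-\zeta n}\pi(\sigma'\mid\by)=e^{-\zeta n}$. Since $R\Delta=o(n)$, with high probability $\sigma$ is the only member of $\cK$ meeting the score threshold at each table within distance $R$ of $\by$.

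It remains to control $Z$ at these tables. As $\alpha\downarrow0$, the quantity $d_\alpha=\alpha^{-1}\log E_\nu b(v)^{1+\alpha}\ge0$ tends to $d$. Fix $\alpha\in(0,1]$ with $(1+\alpha)d_\alpha\le d+\zeta/2$. With high probability, every table $\bx$ within distance $R$ of $\by$ has at most $(1+\alpha)n$ active strata. For a fixed such $\bx$, the $W_j(\bx)$ are independent with mean one. The inequality of von Bahr and Esseen (1965) states that $E|\sum X_j|^p\le2\sum E|X_j|^p$ for independent centered variables and $1\le p\le2$. It gives
\[
E|Z(\bx)-1|^{1+\alpha}\le4M^{-\alpha}E\,W_1(\bx)^{1+\alpha}\le4e^{-\alpha\zeta n/2}.
\]
Markov's inequality and a union bound over at most $(2I+1)^R$ tables prove the claim.

\paragraph{Step 6: No pure mechanism agrees.}
For each $(\cK,V)$, let $B_{\cK,V}$ be any purely $\kappa$-private mechanism. We will show that, uniformly over these choices,
\begin{equation}\label{eq:goal}
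E\sum_z\min\{A_{\cK,V}(z\mid\by),B_{\cK,V}(z\mid\by)\}\to0.
\end{equation}
This proves the theorem. Indeed, given $(\cK,V,\sigma)$, the table is Poisson with means in $\Theta$. If every $A_{\cK,V}$ had a $B_{\cK,V}$ with error at most $\eta$ throughout $\Theta$, the expectation in \eqref{eq:goal} would be at least $1-\eta$.

Define a second distribution by
\[
P^*(\sigma,\by,\cK_0,V,j,h)=P(\sigma,\by,\cK_0,V)\,F(j,h\mid\by).
\]
Because $E_\nu e^{\eps_0h}=1$, this is a probability distribution, and $(\sigma,\by)$ has the same marginal as under $P$. Under $P^*$, the tuples $(\sigma_i,y_i,v_i^j,h_i)$ are independent, with probabilities
\begin{equation}\label{eq:tuple}
P(\sigma_i,y_i)\,\nu(v_i^j,h_i)\,\exp\bigl(\eps_0h_i\mathbf 1\{y_i=k_i\}\bigr).
\end{equation}
They are also independent of $j$, $\cK_0$, the other vectors in $V$, and the counts outside $J$. Write $z=(\sigma,j,h)$ and $B=B_{\cK,V}$. On $\mathcal G$, the mechanism $A_{\cK,V}$ gives each such $z$ probability $F/Z\le e^{\gamma_0}F$ and has no other outputs. The expectation in \eqref{eq:goal} is therefore at most
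\[
P(\mathcal G^c)+e^{\gamma_0}E^*\min\Bigl\{1,\frac{B(z\mid\by)}{F(j,h\mid\by)}\Bigr\}.
\]
It suffices to show that the last ratio tends to zero in $P^*$-probability.

Consider the quantity
\[
X(\by)=\frac{\Lambda(\sigma)\,B(z\mid\by)}{\pi(\sigma\mid\by)\,H(h\mid j,\by)}.
\]
Given $(V,j,\by)$, the variables $\sigma$, $h$, and $\cK_0$ are independent, and the first two have distributions $\pi$ and $H$. Hence
\begin{align}
E^*[X(\by)\mid V,j,\by]&=\sum_{\sigma,h}\Lambda(\sigma)\,E_{\cK_0}B_{\cK_0\cup\{\sigma\},V}(\sigma,j,h\mid\by)\notag\\
&=E_{\cK_0}\sum_{\sigma\in\cK_0}\sum_hB_{\cK_0,V}(\sigma,j,h\mid\by)\le1.\label{eq:X}
\end{align}

Call stratum $i$ \emph{exceptional} if its tuple is $(1,k_i,-1,1)$. Let $\phi_i$ be the $P^*$-probability of this, and let $n^*=\sum_i\phi_i$. By \eqref{eq:tuple} and $p_{e^\Delta\theta_i}(k_i)\ge p_{\theta_i}(k_i)$, we have $n^*\ge c_0n$. Form $\by'$ by removing one event from each exceptional stratum, independently with probability $\tau$. The number $N$ of removed events is at least $\tau n^*/2$ with high probability.

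In stratum $i$, this operation moves mass $\tau\phi_i$ from an atom of mass $\phi_i$ to an atom of mass $\phi_ik_i/(e^{\Delta+\eps_0}\theta_i)\ge\phi_ie^{-\eps-\Delta}$. The $\chi^2$ divergence of the new tuple from the old is thus at most $K\tau^2\phi_i$. By independence, the joint distribution with $\by'$ in place of $\by$ has a density with respect to $P^*$ whose second moment is at most $e^{K\tau^2n^*}$. The Cauchy--Schwarz inequality, Markov's inequality, and \eqref{eq:X} now give
\begin{equation}\label{eq:Xprime}
P^*\bigl\{X(\by')>e^{2K\tau^2n^*}\bigr\}\le\bigl(e^{K\tau^2n^*}e^{-2K\tau^2n^*}\bigr)^{1/2}\to0.
\end{equation}

Each removal multiplies $\pi(\sigma\mid\cdot)$ by at most the first factor in \eqref{eq:beta}, because the likelihood ratio at $k_i$ is at most $e^\Delta$ and falls by a factor $e^\Delta$. It multiplies $H(h\mid j,\cdot)$ by $b(-1)e^{-\eps_0}$, which is the second factor. Pure privacy gives $B(z\mid\by)\le e^{\kappa N}B(z\mid\by')$. Combining these facts,
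\[
\frac{B(z\mid\by)}{F(j,h\mid\by)}\le e^{-\gamma N/2}\,X(\by')\cdot\frac{\pi(\sigma\mid\by)}{\Lambda(\sigma)}\cdot\frac M{W_j(\by)}.
\]
By Step~3, $\pi(\sigma\mid\by)/\Lambda(\sigma)\le\max\{1,e^{S(\sigma,\by)-\bar S+3\zeta n}\}\le e^{4\zeta n}$ with high probability. By \eqref{eq:tuple}, $\log W_j(\by)$ has mean $nd$ and variance $O(n)$ under $P^*$, so $M/W_j(\by)\le e^{2\zeta n}$ with high probability. Together with \eqref{eq:Xprime}, these bounds show that, with high probability,
\[
\frac{B(z\mid\by)}{F(j,h\mid\by)}\le\exp\Bigl(-\frac{\gamma\tau n^*}4+2K\tau^2n^*+6\zeta n\Bigr)\le\exp\Bigl(-\frac{\gamma\tau n^*}{16}\Bigr)\to0.
\]
This proves \eqref{eq:goal}.\qed

\subsection{Proof of \eqref{eq:chernoff} and Corollary~\ref{cor}}\label{app:cor}
Let $x=1/\rho$ and $s=(\log x)/\Delta\in[0,1]$. Since $\min(p,p')\le p^{1-s}(p')^s$,
\[
\omega(\theta,\Delta)\le\exp\bigl\{-\theta(1-s+se^\Delta-e^{s\Delta})\bigr\}=e^{-\theta\psi(\Delta)},
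\]
which gives \eqref{eq:chernoff}. In the other direction, there is a constant $c_\Delta>0$ such that
\begin{equation}\label{eq:stirling}
\omega(\theta,\Delta)\ge c_\Delta\min(\theta,\theta^{-1/2})\,e^{-\theta\psi(\Delta)}.
\end{equation}
For $\theta\le1$, this follows from the term $k=1$ in \eqref{eq:m}. For $\theta\ge1$, the term $k=\lceil x\theta\rceil$ equals $p_\theta(k)$, and Stirling's formula gives the bound. In the same way, $p_\theta(\lceil\theta\rceil)$ is at least a constant multiple of $\min(\theta,\theta^{-1/2})$.

Let $\Delta^*$ denote the minimum in \eqref{eq:limit}. If $\Delta>\Delta^*$, then either $\Delta>2\log c$ and $m(\Delta)=0$, or $t\psi(\Delta)>1$ and $m(\Delta)\le Ie^{-l\psi(\Delta)}\to0$. Since $I\delta\to0$, Theorem~\ref{thm:upper} gives $\limsup\eps^*\le2\eps+\Delta^*$.

If $0<\Delta<\Delta^*$, then $\Delta<2\log c$ and $t\psi(\Delta)<1$. By continuity, $m(\Delta)\ge I\omega(l,\Delta)$, which by \eqref{eq:stirling} grows at least as a positive power of $I$. The right side of \eqref{eq:lower} is $O(\log^2I)$. Theorem~\ref{thm:lower} therefore gives $\liminf\eps^*\ge2\eps+\Delta^*$ whenever $\Delta^*>0$. If $\Delta^*=0$, we use its second part with $\theta_i=l$, for which $Ip_l(\lceil l\rceil)$ is at least a constant multiple of $I^{\min(1-a,1/2)}$.\qed

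\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Berman, P., Raskhodnikova, S., and Yaroslavtsev, G. (2014). $L_p$-testing. \emph{STOC}.

Borgs, C., Chayes, J., Smith, A., and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.

Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78, 385--390.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 211--407.

Fitzsimons, J. (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.

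Goldreich, O., Goldwasser, S., Lehman, E., Ron, D., and Samorodnitsky, A. (2000). Testing monotonicity. \emph{Combinatorica}, 20, 301--337.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{STOC}.

Huang, Y. and Canonne, C. L. (2022). Lemmas of differential privacy. arXiv:2211.11189.

Jha, M. and Raskhodnikova, S. (2013). Testing and reconstruction of Lipschitz functions with applications to data privacy. \emph{SIAM Journal on Computing}, 42, 700--731.

Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

Machanavajjhala, A., Kifer, D., Abowd, J., Gehrke, J., and Vilhuber, L. (2008). Privacy: Theory meets practice on the map. \emph{ICDE}.

Quick, H. (2021a). Generating Poisson-distributed differentially private synthetic data. \emph{Journal of the Royal Statistical Society, Series A}, 184. arXiv:1906.00455.

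Quick, H. (2021b). Improving the utility of Poisson-distributed, differentially private synthetic data via prior predictive truncation with an application to CDC WONDER. arXiv:2103.03833.

Rogers, R., Roth, A., Smith, A., and Thakkar, O. (2016). Max-information, differential privacy, and post-selection hypothesis testing. \emph{FOCS}.

Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.

Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. \emph{IEEE Transactions on Information Theory}, 19, 471--480.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 305--321.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Annals of Mathematical Statistics}, 36, 299--303.

Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21, 163--179.

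Zou, Z. (2026). Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

\endgroup
\end{document}
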